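# Two highly private parties cannot violate a Bell inequality, but three can

Claude

*Autonomous unpublished manuscript*

**Abstract.** A channel with a $d$-dimensional input that satisfies $\varepsilon$-quantum local differential privacy (QLDP) is known to be entanglement-breaking when $\varepsilon\le\log\frac d{d-1}$. We ask which privacy levels prevent Bell nonlocality, and how the answer depends on the number of private parties. We prove that two parties who apply $(\log2)$-QLDP channels to a shared state cannot violate any Bell inequality, whatever the dimension and the measurements. Three parties can violate one at every $\varepsilon>0$. More generally, for $n$ private parties the threshold for nonlocality is $d^{1/n-1/2}$ and the threshold for entanglement is $d^{1/n-1}$, up to logarithmic factors and uniformly in $n$. For one private channel and an unrestricted reference system, the threshold for steering is $\Theta(d^{-1/2})$. The threshold for nonlocality is larger by a factor of order between $(\log d)^{1/2}$ and $(\log d)^{3/2}$.

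## I. Introduction

In the local model of differential privacy, each user randomizes their own data before releasing it. For quantum data the randomizer is a channel, and no measurement of its output may distinguish two inputs by a likelihood ratio above $e^\varepsilon$ [1]. Several users may hold parts of one entangled state. The privacy guarantees available for several quantum mechanisms have been studied in [2], [3], [4]. Here we study the correlations that remain among the users.

Bhalerao, Nuradha and Leditzky [4] showed that an $\varepsilon$-QLDP channel on $\mathbb C^d$ breaks entanglement if $\varepsilon\le\log\frac d{d-1}$, and that this constant is optimal. Their extremal channels have Werner states as Choi states. Near the threshold these states admit local hidden variable models [5], [6], so their entanglement cannot be certified by a Bell test. How much privacy must be given up before a Bell test can succeed? And what changes when every participant is private?

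Channels that annihilate entanglement [7], break nonlocality [8], or break measurement incompatibility [9] have been studied without privacy constraints. The quantitative results closest to ours concern two-outcome measurements. Their bipartite correlations are controlled by Grothendieck's constant [10], [11], and they become jointly measurable at visibility of order $d^{-1/2}$ [12]. Their $n$-party violations reach $d^{(n-2)/2}$ up to logarithms [13], [14], [15].

Two things are needed beyond these results. The output of a private channel can be measured with arbitrarily many outcomes, so the local models must be independent of that number. In the other direction, adding white noise to a known violation does not make it private. The depolarizing channel with visibility $v$ has privacy parameter $\log(1+vd/(1-v))$, which diverges for $v\gg1/d$.

### A. Main results

**Two private parties are local.** If two parties apply $\varepsilon_1$-QLDP and $\varepsilon_2$-QLDP channels to any state, the output has a local hidden variable model whenever
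$$\sinh(\varepsilon_1/2)\sinh(\varepsilon_2/2)\le\frac1{4K_G},$$
where $K_G<1.79$ is the real Grothendieck constant. This includes $\varepsilon_1=\varepsilon_2=\log 2$.

**Thresholds for $n$ private parties.** Let $\varepsilon_{\rm sep}(n,d)$ and $\varepsilon_{\rm loc}(n,d)$ be the largest privacy parameters that force the joint output of $n$ channels on $\mathbb C^d$ to be fully separable and Bell local, respectively. For a universal constant $C$ and all $n,d\ge2$,
$$\tfrac14\,d^{1/n-1}\le\varepsilon_{\rm sep}(n,d)\le C\,d^{1/n-1}(\log d)^{1/2},$$
$$\tfrac1{17}\,d^{1/n-1/2}\le\varepsilon_{\rm loc}(n,d)\le C\,d^{1/n-1/2}(\log d)^{3/2}.$$
For $n=2$ both logarithms can be removed. For $n=3$, the least input dimension in which $\varepsilon$-private parties can violate a Bell inequality is $\varepsilon^{-6}$, up to logarithmic factors.

**One private party and a reference system.** In the setting of [4], let $\varepsilon_{\rm jm}(d)$ and $\varepsilon_{\rm ref}(d)$ be the thresholds for breaking incompatibility and nonlocality. Then
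$$\varepsilon_{\rm jm}(d)=\Theta(d^{-1/2}),\qquad c\,\frac{(\log d)^{1/2}}{\sqrt d}\le\varepsilon_{\rm ref}(d)\le C\,\frac{(\log d)^{3/2}}{\sqrt d}.$$
Entanglement, steering and nonlocality therefore first appear at three asymptotically different privacy levels.

### B. Structure of the paper

Section II defines the thresholds. Section III constructs the local models, and Section IV the separable decompositions. Section V proves the converse bounds, and Section VI discusses what remains open. The Appendix contains an estimate for Gaussian tensors.

## II. Background

### A. Notation

Hilbert spaces are finite-dimensional and logarithms are natural. The letters $c,C$ denote positive universal constants that may change from line to line. We write $\pi=I/d$ and use $\|\cdot\|_p$ for Schatten norms. The operators $T_1,\dots,T_{d^2-1}$ form an orthonormal basis of the traceless Hermitian operators on $\mathbb C^d$.

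A standard complex Gaussian vector $\xi$ satisfies $\mathbb E\,\xi\xi^\dagger=I$. If $Y$ is traceless and Hermitian with $\|Y\|_\infty\le\frac12$, then
$$\mathbb E\,e^{\xi^\dagger Y\xi}=\det(I-Y)^{-1}\le e^{\|Y\|_2^2}.\tag{2.1}$$

### B. Private channels and their thresholds

A channel $\mathcal N$ is *$\varepsilon$-QLDP* if $\mathcal N(\rho)\le e^\varepsilon\mathcal N(\rho')$ for all states $\rho,\rho'$ [1]. Throughout, $\kappa=e^\varepsilon-1$.

**Lemma II.1.** *Let $\mathcal N$ be $\varepsilon$-QLDP and $\sigma=\mathcal N(\pi)$. Then $-\kappa\sigma\le\mathcal N(\eta-\pi)\le\kappa\sigma$ for every state $\eta$. For every POVM $\{E_a\}$ on the output, after discarding outcomes that never occur,*
$$\mathcal N^\dagger(E_a)=p_a(I+A_a),\qquad \operatorname{Tr}A_a=0,\qquad\|A_a\|_\infty\le\kappa,\qquad\sum_ap_aA_a=0,$$
*where $p_a=\operatorname{Tr}[E_a\sigma]$.*

*Proof.* The first claim follows from $e^{-\varepsilon}\sigma\le\mathcal N(\eta)\le e^\varepsilon\sigma$. The second follows from $p_a\operatorname{Tr}[A_a\eta]=\operatorname{Tr}[E_a\mathcal N(\eta-\pi)]$ and $\mathcal N^\dagger(I)=I$. ∎

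A behavior $P(a_1,\dots,a_n|x_1,\dots,x_n)$ is *local* if it is a mixture of products $\prod_iP_i(a_i|x_i)$. A state is *local* if every finite choice of POVMs for the parties gives a local behavior. POVMs are *jointly measurable* if they are classical post-processings of a single POVM.

**Definition II.2.** Each threshold below is the supremum of those $\varepsilon$ for which the stated property holds for all $\varepsilon$-QLDP channels with input $\mathbb C^d$ and arbitrary output.

- $\varepsilon_{\rm sep}(n,d)$: every output of $\mathcal N_1\otimes\dots\otimes\mathcal N_n$ is fully separable.
- $\varepsilon_{\rm loc}(n,d)$: every output of $\mathcal N_1\otimes\dots\otimes\mathcal N_n$ is local.
- $\varepsilon_{\rm ref}(d)$: every output of $\mathrm{id}_R\otimes\mathcal N$ is local, for every reference $R$.
- $\varepsilon_{\rm jm}(d)$: every finite family of POVMs $\{\mathcal N^\dagger(E_{a|x})\}_a$ is jointly measurable.

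The last property is equivalent to the holder of the output being unable to steer any reference system [16], [17].

All four thresholds are at most $\log13$. Indeed, the qubit depolarizing channel with visibility $6/7$ is $(\log13)$-QLDP. Applying it to both halves of a singlet leaves a CHSH violation, since $(6/7)^2>1/\sqrt2$. For $d>2$, precompose with a channel onto a qubit that acts as the identity on a two-dimensional subspace.

## III. High local privacy breaks nonlocality

The idea is to expand the behavior around a product distribution and simulate each correlation term separately. Two of the parties in a term are handled by Grothendieck's inequality at constant cost. Each further party is measured in advance, at a cost of order $\sqrt d$.

Fix finitely many settings, and a distribution $p^i_{a|x}$ for each party $i$ and setting $x$. For a nonempty set $T$ of parties, let $\mathcal C_T$ be the convex hull of the functions $\prod_{i\in T}f_i(a_i,x_i)$ with $f_i$ taking values in $[-1,1]$. Call a function $c_T$ of $(a_i,x_i)_{i\in T}$ *centered* if $\sum_{a_i}p^i_{a_i|x_i}c_T=0$ for each $i\in T$.

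**Lemma III.1.** *If each $c_T\in w_T\mathcal C_T$ is centered, with $w_T\ge0$ and $\sum_T2^{|T|}w_T\le1$, then the behavior $\big(\prod_ip^i_{a_i|x_i}\big)\big(1+\sum_Tc_T\big)$ is local.*

*Proof.* Write $c_T=w_T\,\mathbb E\prod_{i\in T}f_i$ with random functions $f_i$. Put $\tilde f_i(a,x)=f_i(a,x)-\sum_{a'}p^i_{a'|x}f_i(a',x)$, so that $|\tilde f_i|\le2$. Since $c_T$ is centered, $c_T=w_T\,\mathbb E\prod_{i\in T}\tilde f_i$.

The hidden variable selects $T$ with probability $2^{|T|}w_T$, and selects the empty set with the remaining probability. It then samples the $f_i$, together with independent uniform signs $(s_i)_{i\in T}$ conditioned on $\prod_is_i=1$. A party $i\in T$ answers $a$ with probability $p^i_{a|x}(1+s_i\tilde f_i(a,x)/2)$, and the others answer according to $p^i_{a|x}$. Averaging over the signs leaves only the constant term and the full product over $T$. ∎

We use Grothendieck's inequality in the following form [10], [18]. If real vectors satisfy $\|u_{a,x}\|\le U$ and $\|v_{b,y}\|\le V$, then
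$$\langle u_{a,x},v_{b,y}\rangle\in K_G\,UV\,\mathcal C_{\{1,2\}},\qquad K_G<1.79.\tag{3.1}$$
This applies to $\operatorname{Tr}[\rho(A\otimes B)]$ for Hermitian $A,B$, since it is the real Hilbert–Schmidt inner product of $(A\otimes I)\rho^{1/2}$ and $(I\otimes B)\rho^{1/2}$.

**Theorem III.2.** *Let $\mathcal N_i$ be $\varepsilon_i$-QLDP for $i=1,2$, with arbitrary input dimensions. If $4K_G\sinh(\varepsilon_1/2)\sinh(\varepsilon_2/2)\le1$, then every output of $\mathcal N_1\otimes\mathcal N_2$ is local. In particular, $\log2\le\varepsilon_{\rm loc}(2,d)\le\log13$.*

*Proof.* Let $\rho$ be the input, with marginals $\rho_i$. For an outcome of party $i$ that can occur, write $M=\mathcal N_i^\dagger(E)=p(I+B)$ with $p=\operatorname{Tr}[\rho_iM]$. By privacy, the spectrum of $M/p$ lies in an interval $[y,e^{\varepsilon_i}y]$. Its mean in the state $\rho_i$ is one, so its variance satisfies
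$$\operatorname{Tr}[\rho_iB^2]\le(e^{\varepsilon_i}y-1)(1-y)\le\sinh^2(\varepsilon_i/2).$$
The behavior equals $p^1_{a|x}p^2_{b|y}\big(1+\operatorname{Tr}[\rho(B^1_{a|x}\otimes B^2_{b|y})]\big)$, and the correlation term is centered. Now apply (3.1) and Lemma III.1. For the last claim, note that $\sinh^2(\frac12\log2)=\frac18$. ∎

For more parties we use the Gaussian POVM. Call a POVM *Gaussian-simulable* if $M_a=\mathbb E[r_a(\xi)\,\xi\xi^\dagger]$ for some probability vector $r(\xi)$. Such POVMs form a convex set and are all jointly measurable. The next lemma is a dual form of the fourth-moment argument of [19], [20].

**Lemma III.3.** *Every Hermitian $A$ can be written as $\mathbb E[f(\xi)\,\xi\xi^\dagger]$ with $|f|\le4\|A\|_2$. Consequently, $\{p_a(I+A_a)\}$ is Gaussian-simulable whenever $\sum_ap_aA_a=0$ and $A_a=t_aI+A_a'$ with $|t_a|+4\|A'_a\|_2\le\frac12$.*

*Proof.* For Hermitian $X$, put $Z=\xi^\dagger X\xi$, $m=\operatorname{Tr}X$ and $v=\|X\|_2$. The $j$th cumulant of $Z$ is $(j-1)!\operatorname{Tr}X^j$. Hence $\mathbb EZ^2=v^2+m^2$ and
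$$\mathbb EZ^4\le9v^4+8v^3|m|+6v^2m^2+m^4\le11(v^2+m^2)^2.$$
Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge v/4$. The functional $\xi^\dagger X\xi\mapsto\operatorname{Tr}[AX]$ thus has norm at most $4\|A\|_2$ on a subspace of $L^1$, and the Hahn–Banach theorem provides $f$.

For the second claim, represent each $A_a$ by a function $f_a$ with $|f_a|\le\frac12$, and take $r_a=p_a(1+f_a-\sum_{a'}p_{a'}f_{a'})$. ∎

**Theorem III.4.** *For all $n,d\ge2$,*
$$\varepsilon_{\rm jm}(d)\ge\log\Big(1+\frac1{8\sqrt d}\Big),\qquad\varepsilon_{\rm loc}(n,d)\ge\frac1{17}d^{1/n-1/2}.$$

*Proof.* In Lemma II.1 we have $\|A_a\|_2\le\kappa\sqrt d$. If $8\kappa\sqrt d\le1$, all the effective POVMs are Gaussian-simulable. This proves the first claim, and it gives locality for every $n$ in that range.

In general, the behavior on input $\rho$ has the form in Lemma III.1, with the centered terms
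$$c_T=\operatorname{Tr}\Big[\rho_T\bigotimes_{i\in T}A^i_{a_i|x_i}\Big].$$
For $|T|=1$ we may take $w_T=\kappa$. For $|T|\ge2$, apply the representation of Lemma III.3 to all but two parties in $T$. Conditioned on the outcomes of their Gaussian POVMs, the remaining two parties share a state, to which (3.1) applies. We may therefore take $w_T=K_G\kappa^2(4\kappa\sqrt d)^{|T|-2}$. This gives
$$\sum_T2^{|T|}w_T\le2n\kappa+\frac{(1+8\kappa\sqrt d)^n}{8d}.$$
Suppose $8\kappa\sqrt d\le d^{1/n}-1$. The second term is at most $\frac18$. The first is at most $\frac12$, because $n(d^{1/n}-1)\le2(\sqrt d-1)$. So the behavior is local.

Since $\max\{1,d^{1/n}-1\}\ge d^{1/n}/2$, the two ranges together cover $\kappa\le d^{1/n-1/2}/16$. This holds when $\varepsilon\le d^{1/n-1/2}/17$. ∎

### A. Locality with an unrestricted reference system

Joint measurability already gives $\varepsilon_{\rm ref}(d)\ge c/\sqrt d$. To go further, we split the operator space into directions that the channel transmits strongly and directions that it transmits weakly. Grothendieck's inequality handles the strong directions. On the weak ones, the following lemma gains a factor $\sqrt{\log d}$ over Lemma III.3.

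**Lemma III.5.** *Let $d$ be sufficiently large and $\beta=\frac1{100}\log d$. Suppose the traceless Hermitian operators $B_a$ satisfy $\sum_ap_aB_a=0$ and*
$$\|B_a\|_2^2\le\beta,\qquad\|B_a\|_\infty\le d^{-1/8},\qquad\sum_ap_a(\operatorname{Tr}[B_aX])^2\le64\,d^{-1/2}\|X\|_2^2$$
*for all Hermitian $X$. Then $\{p_a(I+B_a/4)\}$ is Gaussian-simulable.*

*Proof.* Let $\ell_a(\xi)$ be the density of the complex Gaussian with covariance $I+B_a$ relative to the standard one, and put $\bar\ell=\sum_ap_a\ell_a$. Gaussian integration and (2.1) give
$$\mathbb E[\ell_a\xi\xi^\dagger]=I+B_a,\qquad\mathbb E[\ell_a\ell_{a'}]=\det(I-B_aB_{a'})^{-1},$$
$$\mathbb E\,\ell_a^4=\det(I+B_a)^{-3}\det(I-3B_a)^{-1}\le e^{12\beta}.$$
Expanding the logarithm of the determinant,
$$\big|\log\mathbb E[\ell_a\ell_{a'}]\big|\le|\operatorname{Tr}[B_aB_{a'}]|+\|B_aB_{a'}\|_2^2\le|\operatorname{Tr}[B_aB_{a'}]|+\beta d^{-1/4}\le2\beta.$$
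Average over $a,a'$, using Cauchy–Schwarz and the third hypothesis. For large $d$ we obtain
$$\Pr[\bar\ell>2]\le\operatorname{Var}\bar\ell\le e^{2\beta}(8\sqrt\beta+\beta)\,d^{-1/4}\le d^{-1/5}.$$
By Hölder's inequality, the function $e_a=(\ell_a-\bar\ell)\mathbf 1_{\bar\ell>2}$ satisfies $\|e_a\|_{L^2}\le2e^{3\beta}d^{-1/20}=2d^{-1/50}$.

The functions $r_a=p_a\big(1+\frac12(\ell_a-\bar\ell-e_a)\big)$ are nonnegative and sum to one. They simulate the POVM $\{p_a(I+\frac12B_a-\frac12C_a)\}$, where $C_a=\mathbb E[e_a\xi\xi^\dagger]$.

It remains to cancel $C_a$. We have $\sum_ap_aC_a=0$. Since $\operatorname{Var}(\xi^\dagger X\xi)=\|X\|_2^2$, we also have $\|C_a-(\mathbb Ee_a)I\|_2\le\|e_a\|_{L^2}$. So $\{p_a(I+\frac12C_a)\}$ is Gaussian-simulable for large $d$, by Lemma III.3. The average of the two POVMs is the required one. ∎

**Theorem III.6.** *For all $d\ge2$, $\varepsilon_{\rm ref}(d)\ge c\sqrt{(\log d)/d}$.*

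*Proof.* By Theorem III.4 we may assume that $d$ is large. Let $\kappa\le\frac1{80}\sqrt{(\log d)/d}$, and use the notation of Lemma II.1. On traceless Hermitian operators, define the quadratic form
$$Q(X)=\operatorname{Tr}[\mathcal N(X)\,\sigma^{-1}\mathcal N(X)].$$
The inverse is taken on the support of $\sigma$, which contains the support of every output. For a state $\eta$ we have $\mathcal N(\eta-\pi)=\sigma^{1/2}D\sigma^{1/2}$ with $\|D\|_\infty\le\kappa$, so $Q(\eta-\pi)\le\kappa^2$. For $Y=\mathcal N(X)$, Cauchy–Schwarz gives $(\operatorname{Tr}[E_aY])^2\le p_a\operatorname{Tr}[E_aY\sigma^{-1}Y]$. Hence every output POVM satisfies
$$\sum_ap_a(\operatorname{Tr}[A_aX])^2\le Q(X).\tag{3.2}$$

Let $\Pi$ be the orthogonal projection onto the eigenvectors of $Q$ with eigenvalue above $d^{-1/2}$. It does not depend on the measurement, and $\|\Pi(\eta-\pi)\|_2\le\kappa d^{1/4}$ for all states $\eta$. Therefore
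$$\|\Pi A_a\|_\infty=\sup_\eta|\operatorname{Tr}[A_a\,\Pi(\eta-\pi)]|\le h,\qquad h:=\kappa^2d^{3/4}\le d^{-1/4}\log d.$$
Each effective POVM is the average of $\{p_a(I+2(A_a-\Pi A_a))\}$ and $\{p_a(I+2\Pi A_a)\}$. It suffices to show that each of these two families gives a local behavior.

For the first family, put $B_a=8(A_a-\Pi A_a)$. Then $\|B_a\|_2^2\le64\kappa^2d\le\beta$ and $\|B_a\|_\infty\le8(\kappa+h)\le d^{-1/8}$. The third hypothesis of Lemma III.5 follows from (3.2) and the definition of $\Pi$. This family is thus jointly measurable, and its behavior is local.

For the second family, let outcome $b$ of setting $y$ on the reference have probability $q_{b|y}$ and leave the channel input in the state $\eta_{b|y}$. The average $\bar\eta=\sum_bq_{b|y}\eta_{b|y}$ is independent of $y$. The behavior is
$$p_{a|x}\,q_{b|y}\Big(1+2\operatorname{Tr}[\bar\eta\,\Pi A_{a|x}]+2\operatorname{Tr}[A_{a|x}\,\Pi(\eta_{b|y}-\bar\eta)]\Big).$$
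Both correction terms are centered. The first is bounded by $2h$, and the second lies in $4hK_G\,\mathcal C_{\{1,2\}}$ by (3.1). Lemma III.1 applies once $36h\le1$. ∎

## IV. High local privacy annihilates entanglement

A similar term-by-term argument gives separability. Now one party in each term costs nothing, and each further party costs a factor $d+1$. We use the identity that underlies the main theorem of [4],
$$X=d\int\operatorname{Tr}[\psi X]\,\big((d+1)\psi-I\big)\,\mathrm d\psi,\tag{4.1}$$
where $\mathrm d\psi$ is the Haar measure on pure states.

**Theorem IV.1.** *For all $n,d\ge2$, $\varepsilon_{\rm sep}(n,d)\ge\frac14d^{1/n-1}$.*

*Proof.* Put $\sigma_i=\mathcal N_i(\pi)$ and $\Delta_i(X)=\mathcal N_i(X)-\operatorname{Tr}[X]\sigma_i$. The output on input $\rho$ is
$$\bigotimes_i\sigma_i+\sum_{T\ne\emptyset}\Big(\bigotimes_{i\in T}\Delta_i\Big)(\rho_T)\otimes\bigotimes_{i\notin T}\sigma_i.$$
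Apply (4.1) to all but one party in $T$. Since $\Delta_i(I)=0$, there are random states $\eta_i$ such that
$$\Big(\bigotimes_{i\in T}\Delta_i\Big)(\rho_T)=w_T\,\mathbb E\bigotimes_{i\in T}D_i,\qquad D_i=\frac{\Delta_i(\eta_i)}\kappa,\qquad w_T=\kappa^{|T|}(d+1)^{|T|-1}.$$
By Lemma II.1, the operators $\sigma_i\pm D_i$ are states. With the signs from the proof of Lemma III.1, $\mathbb E_s\bigotimes_{i\in T}(\sigma_i+s_iD_i)=\bigotimes_{i\in T}\sigma_i+\bigotimes_{i\in T}D_i$. The output is therefore fully separable if
$$\sum_Tw_T=\frac{(1+(d+1)\kappa)^n-1}{d+1}\le1,$$
and in particular if $(d+1)\kappa\le d^{1/n}-1$.

By [4, Theorem III.1], it is also fully separable if $\kappa\le1/(d-1)$. The two ranges together cover $\kappa\le\frac13d^{1/n-1}$, which holds when $\varepsilon\le\frac14d^{1/n-1}$. ∎

## V. Optimality of the thresholds

Since all thresholds are at most $\log13$, it suffices to prove the upper bounds for large $d$. We write $L=\log(2d)$.

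### A. Random bases and randomizing channels

Let $u$ be a Haar-random unit vector in $\mathbb C^D$ and let $Y$ be traceless and Hermitian. Writing $\xi=\|\xi\|u$ and applying Jensen's inequality to (2.1) gives
$$\mathbb E\,e^{\lambda D\langle u|Y|u\rangle}\le e^{\lambda^2\|Y\|_2^2}\qquad\text{for }|\lambda|\,\|Y\|_\infty\le\tfrac12.\tag{5.1}$$
Let $\{\phi_a\}$ be the projections onto a Haar-random basis. By (5.1), $\lambda D\,\mathbb E\max_a|\operatorname{Tr}[\phi_aY]|\le\log(2D)+\lambda^2\|Y\|_2^2$. Optimizing over $\lambda>0$ gives
$$\mathbb E\max_a|\operatorname{Tr}[\phi_aY]|\le\frac2D\Big(\sqrt{\log(2D)}\,\|Y\|_2+\log(2D)\,\|Y\|_\infty\Big).\tag{5.2}$$
Also, (4.1) is equivalent to
$$\mathbb E\sum_a\operatorname{Tr}[\phi_aX]\,\phi_a=\frac{X+\operatorname{Tr}[X]I}{D+1}.\tag{5.3}$$

We use all bases as measurement settings, in the spirit of [21]. Rounding each basis to a fine finite net changes the quantum values and the classical bounds below by arbitrarily little. Finitely many settings therefore suffice.

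Let $\mathcal Z$ be the set of traceless Hermitian $Z$ on $\mathbb C^d$ such that $|\operatorname{Tr}[ZY]|\le\frac2d(\sqrt L\|Y\|_2+L\|Y\|_\infty)$ for all traceless Hermitian $Y$. Taking $Y=Z$ shows that $\|Z\|_2\le4L/d$.

**Lemma V.1.** *Let $W$ be Hermitian on $(\mathbb C^d)^{\otimes n}$, with zero partial trace over each factor. Every local state $\omega$ satisfies*
$$\operatorname{Tr}[W\omega]\le(d+1)^n\sup_{Z_i\in\mathcal Z}\operatorname{Tr}[W(Z_1\otimes\dots\otimes Z_n)].$$

*Proof.* Give the parties independent Haar-random bases, and score their outcomes by $\operatorname{Tr}[W\bigotimes_i\phi_{a_i}]$. By (5.3), the expected score of $\omega$ is $\operatorname{Tr}[W\omega]/(d+1)^n$. A product strategy scores $\operatorname{Tr}[W\bigotimes_iZ_i]$ with $Z_i=\mathbb E\phi_{a_i}-\pi$, and $Z_i\in\mathcal Z$ by (5.2). ∎

Our private channels are noisy versions of the approximately randomizing maps of [22], [23]. We also need Pisier's form [24] of Hastings's expander bound [25]. For independent Haar unitaries $U_1,\dots,U_r$ in any dimension, it states that the map $X\mapsto\sum_jU_jXU_j^\dagger$ on traceless operators has expected norm at most $C\sqrt r$ with respect to $\|\cdot\|_2$.

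**Lemma V.2.** *For large $d$ and $D\in\{d,d^2\}$, there is a channel $\mathcal R$ from $\mathbb C^d$ to $\mathbb C^D$ with $\mathcal R(\pi)=I/D$ and the following properties.*

1. *$\|D\,\mathcal R(\eta)-I\|_\infty\le\frac12$ for every state $\eta$.*
2. *$s:=\sum_\alpha\|\mathcal R(T_\alpha)\|_2^2\ge c\,d^2/D$.*
3. *For traceless Hermitian $X$, $\|\mathcal R(X)\|_2\le Cd^{-1/2}\|X\|_2$ if $D=d$, and $\|\mathcal R(X)\|_\infty\le d^{-2}\|X\|_2$ if $D=d^2$.*

*Proof.* Put $\nu=D/d$ and $r=C_1d$ for a large integer constant $C_1$. With independent Haar unitaries on $\mathbb C^D$, set
$$\mathcal R(X)=\frac1r\sum_{j=1}^rU_j\,(X\otimes I_\nu/\nu)\,U_j^\dagger.$$
Fix a unit vector $\phi$ and a traceless Hermitian $X$ with $\|X\|_2\le1$. Then (5.1) with $\lambda=\pm\nu/16$ gives
$$\Pr\big[D|\langle\phi|\mathcal R(X)|\phi\rangle|>\tfrac18\big]\le2e^{-r\nu/256}.$$
Take a union bound over a $\frac14$-net of vectors $\phi$ and over a net of operators $X$. For $D=d$, use $X=\psi-\pi$ with $\psi$ from a $\frac14$-net of unit vectors. For $D=d^2$, use a $\frac12$-net of the Hilbert–Schmidt unit sphere. In both cases there are at most $e^{Cd\nu}$ pairs, and each net loses a factor of at most two. With high probability, this proves property 1 and the case $D=d^2$ of property 3. The case $D=d$ holds with probability at least $\frac12$, by the expander bound and Markov's inequality.

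Finally, the unnormalized Choi matrix has trace $d$ and rank at most $r\nu$. Its squared Hilbert–Schmidt norm equals $s+1/\nu$, so $s+1/\nu\ge d^2/(r\nu)$. This proves property 2. ∎

Put $\Delta(X)=\mathcal R(X)-\operatorname{Tr}[X]I/D$. For $0<t\le1$, the channel
$$\mathcal R_t(X)=\operatorname{Tr}[X]\,I/D+t\,\Delta(X)$$
is $2t$-QLDP, by property 1. To bound a threshold by $CB$, it is enough to show that $t\le B$ whenever $\mathcal R_t$ has the corresponding property. The restriction $t\le1$ is harmless because the thresholds are at most $\log 13$.

### B. Several private parties

The input will be a random pure state. The following estimate is due to Briët and Vidick [14] and Pisier [15], who treat $n=3$ in detail. The Appendix proves it with the dependence on $n$ that we need.

**Lemma V.3.** *Let $g$ be a standard complex Gaussian vector in $(\mathbb C^d)^{\otimes n}$. With probability at least $0.999$, all traceless Hermitian $X_1,\dots,X_n$ satisfy*
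$$|\langle g|X_1\otimes\dots\otimes X_n|g\rangle|\le\Gamma\prod_i\|X_i\|_2,\qquad\Gamma=Cn^2d\,(4L)^{n/2}.$$

**Theorem V.4.** *For all $n,d\ge2$,*
$$\varepsilon_{\rm sep}(n,d)\le Cd^{1/n-1}L^{1/2},\qquad\varepsilon_{\rm loc}(n,d)\le Cd^{1/n-1/2}L^{3/2}.$$
*Moreover, $\varepsilon_{\rm sep}(2,d)\le Cd^{-1/2}$.*

*Proof.* Let $W=\Delta^{\otimes n}(gg^\dagger)$. The random operator $gg^\dagger-I$ has identity covariance on the space of Hermitian operators, and $\Delta(I)=0$. Hence $\mathbb E\|W\|_2^2=s^n$. The entries of $W$ are quadratic in $g$, so Gaussian hypercontractivity gives $\mathbb E\|W\|_2^4\le81s^{2n}$. By the Paley–Zygmund inequality, $\|W\|_2^2\ge s^n/2$ with probability at least $1/324$.

We may therefore fix $g$ for which this bound, Lemma V.3, and $\|g\|^2\le1000\,d^n$ all hold. The partial trace of $W$ over each factor vanishes. So the output $\omega=\mathcal R_t^{\otimes n}(gg^\dagger/\|g\|^2)$ satisfies
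$$\operatorname{Tr}[W\omega]=\frac{t^n\|W\|_2^2}{\|g\|^2}\ge\frac1{2000}\Big(\frac{ts}d\Big)^n.\tag{5.4}$$
For Hermitian $Y_i$, the operators $\Delta^\dagger(Y_i)$ are traceless, and thus
$$\operatorname{Tr}\Big[W\bigotimes_iY_i\Big]\le\Gamma\prod_i\|\Delta^\dagger(Y_i)\|_2.\tag{5.5}$$

First take $D=d^2$. Then $s\ge c$, and property 3 gives $\|\Delta^\dagger(\phi)\|_2\le d^{-2}$ for every state $\phi$. If $\omega$ is fully separable, (5.4) and (5.5) give $(ct/d)^n\le2000\,\Gamma d^{-2n}$. Taking $n$th roots, $t\le Cd^{1/n-1}L^{1/2}$.

Next take $D=d$. Then $s\ge cd$, and $\|\Delta^\dagger(Z)\|_2\le CLd^{-3/2}$ for $Z\in\mathcal Z$. If $\omega$ is local, Lemma V.1 gives $(ct)^n\le2000\,\Gamma\,(CLd^{-1/2})^n$. Hence $t\le Cd^{1/n-1/2}L^{3/2}$.

For the last claim, take $D=d^2$ and $g=\sqrt d\sum_j|jj\rangle$, and let the second party use the complex conjugate channel. Then $W=d\sum_\alpha\mathcal R(T_\alpha)\otimes\overline{\mathcal R(T_\alpha)}$, so
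$$\|W\|_2^2\ge d^2\sum_\alpha\|\mathcal R(T_\alpha)\|_2^4\ge s^2.$$
Thus (5.4) still holds, while (5.5) holds with $\Gamma=d$. Separability now forces $t\le Cd^{-1/2}$. ∎

**Corollary V.5.** *For every $0<\varepsilon\le1$, three $\varepsilon$-QLDP channels can have a nonlocal joint output. Input dimension $O(\varepsilon^{-6}\log^9(2/\varepsilon))$ suffices, and input dimension at least $(17\varepsilon)^{-6}$ is necessary.*

*Proof.* Take $n=3$ in Theorems V.4 and III.4. ∎

### C. One private party

**Theorem V.6.** *For all $d\ge2$, $\varepsilon_{\rm ref}(d)\le CL^{3/2}/\sqrt d$.*

*Proof.* Take $D=d$. The Choi state of $\mathcal R_t$ is $\omega=I/d^2+tW$ with $W=\frac1d\sum_\alpha\overline{T_\alpha}\otimes\mathcal R(T_\alpha)$. For traceless Hermitian $Z_1,Z_2$,
$$\operatorname{Tr}[W\omega]=\frac{ts}{d^2}\ge\frac{ct}d,\qquad\operatorname{Tr}[W(Z_1\otimes Z_2)]=\frac1d\operatorname{Tr}[Z_2\,\mathcal R(\overline{Z_1})].$$
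By duality, each $Z\in\mathcal Z$ splits into traceless Hermitian parts $Z'+Z''$ with $\|Z'\|_2\le2\sqrt L/d$ and $\|Z''\|_1\le4L/d$.

Property 1 gives $\|\mathcal R(X)\|_\infty\le\|X\|_1/(2d)$ for traceless Hermitian $X$. We use this for the term containing both $Z_1''$ and $Z_2''$, and property 3 for the other three terms. Since $L\le d$, the result is
$$|\operatorname{Tr}[Z_2\,\mathcal R(\overline{Z_1})]|\le\frac C{d^2}\Big(\frac{L^{3/2}}{\sqrt d}+\frac{L^2}d\Big)\le\frac{CL^{3/2}}{d^{5/2}}.$$
If $\omega$ is local, Lemma V.1 gives $t\le CL^{3/2}/\sqrt d$. ∎

The logarithms in this proof come from the $d$ outcomes of each measurement. For incompatibility we can remove them, using a channel for which a constant number of outcomes suffices.

**Theorem V.7.** *For all $d\ge2$, $\varepsilon_{\rm jm}(d)\le C/\sqrt d$.*

*Proof.* Let $m$ be a large constant, fixed at the end, and let $k=\lfloor d/m^2\rfloor$. The constants $c,C$ below do not depend on $m$. Take anticommuting traceless Hermitian unitaries $\gamma_1,\dots,\gamma_k$ on $\mathbb C^{2^k}$. Take independent Gaussian Hermitian matrices $H_1,\dots,H_k$ on $\mathbb C^d\otimes\mathbb C^m$, normalized so that $\operatorname{Tr}[H_iY]$ has variance $\|Y\|_2^2$. Put
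$$S=\sum_iH_i\otimes\gamma_i,\qquad Y_i(\eta)=\operatorname{Tr}_1[(\eta\otimes I)H_i],\qquad H_i^0=H_i-\operatorname{Tr}_2[H_i]\otimes I/m.$$
With positive probability,
$$\|S\|_\infty\le C\sqrt{kdm},\qquad\sup_\eta\sum_i\|Y_i(\eta)\|_2^2\le Cd,\qquad\sum_i\|H_i^0\|_2^2\ge\tfrac14kd^2m^2.\tag{5.6}$$

For the first bound we compare moments, as in [26]. In Wick's formula, each pairing has a nonnegative weight from the Gaussian matrices and a factor of modulus at most $2^kk^p$ from the $\gamma_i$. Hence $\mathbb E\operatorname{Tr}S^{2p}\le2^kk^p\,\mathbb E\operatorname{Tr}H_1^{2p}$. Now take $p=dm$ and use the standard estimate $(\mathbb E\|H_1\|_\infty^{2p})^{1/2p}\le C\sqrt{dm}$.

For the second bound, note that $\sum_i\operatorname{Tr}[H_i(\psi\otimes Z_i)]$ is a standard Gaussian when $\psi$ is pure and $\sum_i\|Z_i\|_2^2=1$. A union bound over nets of total size $e^{C(d+km^2)}\le e^{2Cd}$ gives the claim. The third quantity is chi-squared with $kd^2(m^2-1)$ degrees of freedom.

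Fix such matrices, and choose $\theta=c/\sqrt{kdm}$ so that $I+\theta S\ge0$. Then
$$\mathcal N(X)=\frac1{2^km}\operatorname{Tr}_1[(X^{\mathsf T}\otimes I)(I+\theta S)]$$
is a channel. Expand each $Y_i$ in an orthonormal Hermitian basis, and use $\|\sum_iy_i\gamma_i\|_\infty=\|y\|$ for real $y$. This gives
$$\|2^km\,\mathcal N(\eta^{\mathsf T})-I\|_\infty\le\theta m\Big(\sum_i\|Y_i(\eta)\|_2^2\Big)^{1/2}\le\frac{Cm^{3/2}}{\sqrt d}.$$
For large $d$, the channel is therefore $(Cm^{3/2}/\sqrt d)$-QLDP.

As a setting, choose a uniformly random index $i$ and a Haar-random basis $\{\phi_a\}$ of $\mathbb C^m$. Measure $\phi_a\otimes(I+\zeta\gamma_i)/2$, with outcomes $a$ and $\zeta=\pm1$. Write $H(\phi)=\operatorname{Tr}_2[(I\otimes\phi)H]$. Up to a transposition, which does not affect joint measurability, the effective POVM is
$$M_{a,\zeta}=\frac{I+\zeta\theta H_i(\phi_a)}{2m}.$$
By (5.3) and (5.6),
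$$V:=\frac1d\,\mathbb E\sum_{a,\zeta}\zeta\operatorname{Tr}[M_{a,\zeta}H_i^0(\phi_a)]=\frac{\theta\sum_i\|H_i^0\|_2^2}{kdm(m+1)}\ge\frac c{\sqrt m}\sqrt{\frac dk}.$$

Suppose these POVMs were jointly measurable. The parent POVM divided by $d$ is an ensemble of states $\eta$. Applying (5.2) to the traceless part of $Y_i(\eta)$, and then (5.6), we would get
$$V\le\sup_\eta\mathbb E\max_a|\operatorname{Tr}[\eta H_i^0(\phi_a)]|\le\frac{C\log(2m)}m\sqrt{\frac dk}.$$
The two bounds contradict each other when $m$ is a sufficiently large constant. ∎

## VI. Conclusion

We have determined the power of $d$ at which local privacy eliminates entanglement and Bell nonlocality, for every number of private parties. Table I collects the results.

| Setting | Entanglement | Bell nonlocality |
|---|---|---|
| Two private parties | $\Theta(d^{-1/2})$ | between $\log2$ and $\log13$ |
| Three private parties | $\tilde\Theta(d^{-2/3})$ | $\tilde\Theta(d^{-1/6})$ |
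| $n$ private parties | $\tilde\Theta(d^{1/n-1})$ | $\tilde\Theta(d^{1/n-1/2})$ |
| One private party and a reference | $\log\frac d{d-1}$ [4] | $\tilde\Theta(d^{-1/2})$ |

*Table I. Privacy thresholds in input dimension $d$. The tilde hides powers of $\log d$.*

In each row, certifying entanglement by a Bell test requires a privacy parameter about $\sqrt d$ times larger than preserving it does.

We have not determined the exact logarithmic factors. In particular, our bounds on $\varepsilon_{\rm ref}(d)$ differ by a factor of order $\log d$, although they already show that $\varepsilon_{\rm ref}(d)/\varepsilon_{\rm jm}(d)\to\infty$. The optimal dimension-free constant for two parties is also open.

## References

[1] C. Hirche, C. Rouzé, D. Stilck França, "Quantum differential privacy: an information theory perspective," *IEEE Trans. Inf. Theory* 69 (2023).

[2] D. Alabi, T. Nuradha, "When does quantum differential privacy compose?" arXiv:2601.00337.

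[3] X. Wang, P. Sadeghi, G. Shi, "How entanglement reshapes the geometry of quantum differential privacy," arXiv:2601.19126.

[4] S. Bhalerao, T. Nuradha, F. Leditzky, "High quantum local differential privacy breaks entanglement," arXiv:2609.13418.

[5] R. F. Werner, "Quantum states with Einstein–Podolsky–Rosen correlations admitting a hidden-variable model," *Phys. Rev. A* 40 (1989).

[6] J. Barrett, "Nonsequential positive-operator-valued measurements on entangled mixed states do not always violate a Bell inequality," *Phys. Rev. A* 65 (2002).

[7] L. Moravčíková, M. Ziman, "Entanglement-annihilating and entanglement-breaking channels," *J. Phys. A* 43 (2010).

[8] R. Pal, S. Ghosh, "Non-locality breaking qubit channels: the case for CHSH inequality," *J. Phys. A* 48 (2015).

[9] T. Heinosaari, J. Kiukas, D. Reitzner, J. Schultz, "Incompatibility breaking quantum channels," *J. Phys. A* 48 (2015).

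[10] B. S. Tsirelson, "Quantum analogues of the Bell inequalities. The case of two spatially separated domains," *J. Soviet Math.* 36 (1987).

[11] A. Acín, N. Gisin, B. Toner, "Grothendieck's constant and local models for noisy entangled quantum states," *Phys. Rev. A* 73 (2006).

[12] A. Bluhm, I. Nechita, "Maximal violation of steering inequalities and the matrix cube," arXiv:2105.11302.

[13] D. Pérez-García, M. M. Wolf, C. Palazuelos, I. Villanueva, M. Junge, "Unbounded violation of tripartite Bell inequalities," *Commun. Math. Phys.* 279 (2008).

[14] J. Briët, T. Vidick, "Explicit lower and upper bounds on the entangled value of multiplayer XOR games," *Commun. Math. Phys.* 321 (2013).

[15] G. Pisier, "Tripartite Bell inequality, random matrices and trilinear forms," arXiv:1203.2509.

[16] M. T. Quintino, T. Vértesi, N. Brunner, "Joint measurability, Einstein–Podolsky–Rosen steering, and Bell nonlocality," *Phys. Rev. Lett.* 113 (2014).

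[17] R. Uola, T. Moroder, O. Gühne, "Joint measurability of generalized measurements implies classicality," *Phys. Rev. Lett.* 113 (2014).

[18] J.-L. Krivine, "Constantes de Grothendieck et fonctions de type positif sur les sphères," *Adv. Math.* 31 (1979).

[19] A. Ambainis, J. Emerson, "Quantum t-designs: t-wise independence in the quantum world," *Proc. IEEE Conf. Computational Complexity* (2007).

[20] W. Matthews, S. Wehner, A. Winter, "Distinguishability of quantum states under restricted families of measurements with an application to quantum data hiding," *Commun. Math. Phys.* 291 (2009).

[21] M. Żukowski, "Bell theorem involving all settings of measuring apparatus," *Phys. Lett. A* 177 (1993).

[22] P. Hayden, D. Leung, P. W. Shor, A. Winter, "Randomizing quantum states: constructions and applications," *Commun. Math. Phys.* 250 (2004).

[23] G. Aubrun, "On almost randomizing channels with a short Kraus decomposition," *Commun. Math. Phys.* 288 (2009).

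[24] G. Pisier, "Quantum expanders and geometry of operator spaces," *J. Eur. Math. Soc.* 16 (2014); arXiv:1209.2059, Eq. (4.6).

[25] M. B. Hastings, "Random unitaries give quantum expanders," *Phys. Rev. A* 76 (2007).

[26] U. Haagerup, S. Thorbjørnsen, "Random matrices and K-theory for exact C\*-algebras," *Doc. Math.* 4 (1999).

## Appendix: Correlations of a random pure state

We prove Lemma V.3 by the reduction to projections used in [14], [15]. Define the multilinear form
$$F(X_1,\dots,X_n)=\langle g|X_1\otimes\dots\otimes X_n|g\rangle-\prod_i\operatorname{Tr}X_i.$$
For projections $P_i$ of ranks $r_i\ge1$, write $R=\prod_ir_i$ and $r=\max_ir_i$. Let $M$ be the maximum of $|F(P_1,\dots,P_n)|/\sqrt R$ over all such tuples, and let $M_1$ be the same maximum over rank-one projections. We first show that $M\le Cn^2d$ with probability at least $0.999$.

*Tuples with $r^2\le R$.* By a volume estimate for isometries, the projections of rank $r_i$ have a $\frac1{4n}$-net in operator norm of size at most $(1+16n)^{2dr_i}$. For a fixed tuple, $F$ is a sum of $R$ independent centered exponential variables. Bernstein's inequality gives $|F|\le C(\sqrt{Ru}+u)$ except with probability $2e^{-u}$. Take $u=Cn^2dr$, and apply a union bound over the nets and the at most $d^n$ rank patterns. Since $r\le\min\{d,\sqrt R\}$, with probability at least $0.999$ all these net tuples satisfy $|F|\le Cn^2d\sqrt R$.

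If $P_i'$ is the net point for $P_i$, the positive and negative parts of $P_i-P_i'$ have rank at most $r_i$ and norm at most $\frac1{4n}$. Each part is thus $\frac1{4n}$ times a convex combination of projections of rank at most $r_i$. Replacing the projections one at a time, we find that every tuple with $r^2\le R$ satisfies
$$|F|\le\big(Cn^2d+\tfrac12M\big)\sqrt R.$$
When all ranks equal one, the same argument has $M_1$ in place of $M$. Hence $M_1\le Cn^2d$.

*Tuples with $r^2>R$.* Say $r=r_1$. For unit vectors $x_2,\dots,x_n$, the vector $(I\otimes\langle x_2|\otimes\dots\otimes\langle x_n|)g$ has squared norm at most $1+M_1$. Therefore
$$0\le\langle g|P_1\otimes\dots\otimes P_n|g\rangle\le\langle g|I\otimes P_2\otimes\dots\otimes P_n|g\rangle\le\frac Rr(1+M_1)\le(1+M_1)\sqrt R.$$
Also $R\le d\sqrt R$, so $|F|\le Cn^2d\sqrt R$. Together the two cases give $M\le Cn^2d+\frac12M$, as required.

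Finally, let $X\ge0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and put $\lambda_{d+1}=0$. Then $X=\sum_j(\lambda_j-\lambda_{j+1})P^{(j)}$ with projections $P^{(j)}$ of rank $j$, and
$$\sum_j(\lambda_j-\lambda_{j+1})\sqrt j\le\sum_j\frac{\lambda_j}{\sqrt j}\le\sqrt{1+\log d}\;\|X\|_2.$$
Splitting a Hermitian operator into its positive and negative parts costs a further factor $\sqrt2$. Since $2(1+\log d)\le4L$, multilinearity gives
$$|F(X_1,\dots,X_n)|\le M(4L)^{n/2}\prod_i\|X_i\|_2.$$
For traceless $X_i$ this is the claimed bound. ∎
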